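# High-order rates from lower-order oracles require large memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ be a possibly nonconvex function with a Lipschitz $p$th derivative, $p\ge4$. Lazy and multi-rate regularization methods reach an $\epsilon$-approximate stationary point at the rate $\epsilon^{-(p+1)/p}$ from derivatives of order $q<p$, but they store dense Taylor tensors. We show that their query bounds cannot be attained by matrix-free methods. Suppose that each query returns $k$ exact linear measurements of the derivatives at one point, and that $S$ bits are kept between queries. For polynomially small $\epsilon$, every randomized method then needs $n^{p+1-o(1)}(kS)^{-1}\epsilon^{-(p+1)/p}$ queries. With nearly linear memory and an order-$q$ oracle, the dimension factor is at least $n^{p-q-o(1)}$, the price of rebuilding every missing tensor at every step. For $q=p-2$ this is $n^{2-o(1)}$, against $n^{3/p}$ with dense storage. For $q=1$, query-optimal gradient methods need $n^{(p+1)/2-o(1)}$ bits. Hence no fixed polynomial amount of memory suffices at all orders of smoothness.

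## 1 Introduction

This paper concerns the storage needed to solve

$$\min_{x\in\mathbb R^n} f(x)$$

to first-order accuracy, that is, to find $x$ with $\|\nabla f(x)\|\le\epsilon$. The objective is bounded below and has a Lipschitz $p$th derivative. It need not be convex.

With derivatives through order $p$, regularized Taylor methods use $O(\epsilon^{-(p+1)/p})$ queries [4], and this rate is optimal in high dimension [6]. Finite differences preserve the rate when only derivatives through order $q<p$ are available. Rebuilding the missing tensors at each step multiplies the query count by $n^{p-q}$.

Reusing the tensors is much cheaper. Doikov and Grapiglia [9] obtain the factor $n^{1/p}$ for $q=p-1$, and Kabgani [11] obtains $n^{3/p}$ for $q=p-2$. For $p=2$ and $q=1$, the factor $n^{1/3}$ is attainable and optimal [1,18]. The methods of [9,11] keep $\Theta(n^p)$ numbers in memory, and [11] lists matrix-free reconstruction as an open direction. The question is whether these savings can be obtained with little storage.

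Memory–query tradeoffs have been studied mainly for nonsmooth convex problems. Marsden, Sharan, Sidford and Valiant [13] proved that query-optimal methods need superlinear memory, and they asked for extensions to smooth functions. Later work raised the requirement to nearly quadratic memory [5,7,14]. In that setting, cutting-plane methods show that nearly quadratic memory is also enough.

### 1.1 Contributions

**(i) A memory–query tradeoff.** Theorem 6.1 shows that, for $p\ge4$ and polynomially small $\epsilon$, a randomized method that keeps $S$ bits and receives $k$ real numbers per query needs

$$Q\ \ge\ \frac{n^{p+1-o(1)}}{kS}\,\epsilon^{-(p+1)/p}\tag{1.1}$$

queries. The model covers bundled oracles of every order and exact tensor–vector products. No form of reconstruction is prescribed, and computation is free. For $S=n^{1+o(1)}$, the method must read essentially as many numbers as if it evaluated all of $\nabla^pf$ in each of $\epsilon^{-(p+1)/p}$ iterations.

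**(ii) A separation at every oracle order.** Let $1\le q<p$ and $d=p-q$. For comparison, we extend the schedule of [11] to all $q$ and to finite precision. Up to factors $n^{o(1)}$, the bounds are as follows.

| Oracle order | Factor with dense storage | Factor with $n^{1+o(1)}$ bits, at least | Bits needed to match dense storage, at least |
|---|---|---|---|
| $p-1$ | $n^{1/p}$ | $n$ | $n^{2-1/p}$ |
| $p-2$ | $n^{3/p}$ | $n^2$ | $n^{3-3/p}$ |
| $p-d$ | $n^{d(d+1)/(2p)}$ | $n^d$ | $n^{d+1-d(d+1)/(2p)}$ |
| $1$ | $n^{(p-1)/2}$ | $n^{p-1}$ | $n^{(p+1)/2}$ |

In particular, the memory needed by query-optimal gradient methods is superquadratic, and its exponent grows without bound with $p$.

**(iii) A hard instance stored in one tensor.** The instance hides slightly more than $S/n$ long descent paths in a single form of degree $p$. The nonpolynomial part of the objective repeatedly asks for the endpoint of a random path. A dense method learns the form once. A method with $S$ bits cannot remember most endpoints and must follow the paths again.

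Several ingredients have antecedents. Sequential revelation comes from zero-chains [6], and a hierarchy that reuses coordinates appears in [18]. Storing about $n^{p-1}$ vectors in a $p$-tensor is the principle of higher-order associative memories [3,12]. Gaussian polynomials are used to mask exact replies in [10]. We also use recursive tensor sketches [2], truncated likelihood ratios [15], and the multi-instance treatment of advice [8].

### 1.2 Organization

Section 2 fixes the model and the parameters. Section 3 builds a hierarchical objective, and Section 4 replaces its fine scales by a polynomial. Section 5 bounds what queries and memory reveal about this polynomial. Section 6 proves the complexity bounds, and Section 7 concludes. Technical proofs are in Appendix A.

## 2 Preliminaries and notation

Vectors carry the Euclidean norm, and derivatives carry the induced operator norm. The coefficient tensors of Sections 4 and 5 are treated as Euclidean vectors.

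**Assumption 2.1 (Function class).** The integer $p$ is at least $4$. The function $f\in C^p(\mathbb R^n)$ has a $1$-Lipschitz $p$th derivative, and

$$f(0)-\inf f\le1,\qquad \|\nabla^jf(0)\|\le1\quad(1\le j\le p).$$

The last condition ensures that $O(\log(n/\epsilon))$ bits per number suffice. In particular, rounded gradient descent with short steps solves the problem with $O(n\log(n/\epsilon))$ bits.

**Definition 2.2 ($k$-query).** A $k$-query specifies a point $z$ and $k$ linear functionals of $(f(z),\nabla f(z),\dots,\nabla^pf(z))$. The reply consists of their exact values.

A bundled order-$q$ query returns all derivatives through order $q$, so it is a $k$-query with $k=\binom{n+q}{q}$. A product $\nabla^jf(z)[v_1,\dots,v_{j-1}]$ is an $n$-query.

**Definition 2.3 ($S$-bit method; cf. [13]).** The method has a random seed and states $M_t\in\{0,1\}^S$, with $M_0$ fixed. Query $t$ is a Borel function of $t$, the seed and $M_{t-1}$. The state $M_t$ is a Borel function of these and the reply. After $Q$ queries, the output is computed from the seed and $M_Q$. The seed does not count as memory.

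### 2.1 Probabilistic tools

We use four standard facts. See [17] for the first three and [16] for the last.

- **(F1)** If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $\|x\|\le1$, then $\Pr(|\langle u,x\rangle|\ge t)\le2e^{-mt^2/2}$. A $1$-Lipschitz function of $u$ deviates from its mean by at least $t$ with probability at most $2e^{-cmt^2}$.
- **(F2)** That sphere has a $t$-net of size at most $(1+2/t)^m$. The norm of a $j$-linear form is at most twice its largest absolute value on a product of $1/(2j)$-nets.
- **(F3)** Let $A$ have $N$ rows and independent $\mathcal N(0,1/N)$ entries. If $\|a\|,\|b\|\le2$ and $t\le1$, then $\Pr(|\langle Aa,Ab\rangle-\langle a,b\rangle|>t)\le4e^{-ct^2N}$.
- **(F4)** Let $X_j$ be independent positive semidefinite $N\times N$ matrices with $\|X_j\|\le R$ and $\|\sum\mathbb EX_j\|\le\mu$. Then $\Pr(\|\sum X_j\|\ge t)\le N(e\mu/t)^{t/R}$ for $t\ge e\mu$.

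### 2.2 Parameters

Fix $\delta\in(0,1)$ and $A\ge1$, and suppose that

$$n^{-A}\le\epsilon\le n^{-1},\qquad k,S\ge n,\qquad kS\le n^{p+1-\delta}.$$

Constants $C,c$ may depend on $p,\delta,A$. Constants $C_p$, and exponents written as $n^{O(1)}$, depend only on $p$. Throughout, $n$ is large, and $o(1)$ is uniform in $\epsilon,k,S$. Put

$$\delta'=\frac{\delta}{2p+6},\qquad m=\lceil n^{1-\delta'}\rceil,\qquad \lambda=\log n,\qquad w=\lceil S\lambda^{13}/m\rceil .$$

Let $D_1$ be the largest integer for which $K=2^{D_1+2}-3$ satisfies $wKk\le m^{p-\delta'}$. Then

$$K\ge\frac{n^{p+1-\delta/2}}{kS}\ge n^{\delta/2},\qquad wK\le m^{p-1-\delta'}.\tag{2.1}$$

Choose a constant integer $B\ge2$ with $(10^5(B+1))^{1-\delta/(8A)}\le B$. Let $D_0$ be the largest integer with $(10^5(B+1))^{D_0}\le\epsilon^{-(p+1)/p}/\lambda$. Since $\epsilon^{-(p+1)/p}\le n^{2A}$,

$$B^{D_0}\ge n^{-\delta/3}\epsilon^{-(p+1)/p}.\tag{2.2}$$

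## 3 The hierarchical objective

### 3.1 Nodes, keys and registers

Let $D=D_0+D_1$. Set $B_\ell=B$ for $0\le\ell<D_0$, $B_\ell=2$ for $D_0\le\ell<D$, and $B_D=B_{D+1}=0$.

Consider the rooted tree in which a *proper* node $\nu$ of depth $\ell$ has children $\nu0,\nu1,\dots,\nu B_\ell$. The root and the children $\nu b$ with $b\ge1$ are proper. The child $\nu0$ is a leaf. Nodes of depth at most $D_0$ are *outer*, and the $B^{D_0}$ proper nodes of depth $D_0$ are *tasks*.

The strict descendants of a task form a forest with $K$ nodes. We replace all these forests by just $w$ disjoint copies, called *chains*, whose nodes are *inner*. Each task $\mu$ receives an independent uniform label $c(\mu)\in\{1,\dots,w\}$. Its children are the three top nodes of chain $c(\mu)$.

Number the nonroot outer nodes in post-order, starting at $1$. Number each chain in the same way. Thus node $1$ of chain $c(\mu)$ is $\mu0$, and node $K$ is $\mu2$.

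Each nonroot node has a *key* $u_\nu=(u_\nu^1,\dots,u_\nu^p)$. All the vectors $u^i_\nu$ are independent and uniform on the unit sphere of $\mathbb R^m$. By (F1), the event

$$\mathcal E_1:\qquad |\langle u_\nu^i,u_{\nu'}^i\rangle|\le m^{-1/3}\quad\text{for all }i\text{ and }\nu\ne\nu'$$

has probability $1-o(1)$.

The variables are grouped into *registers* $r=(\ell,b)$, with $1\le\ell\le D+1$ and $0\le b\le B_{\ell-1}$. Each holds a vector $x_r=(x_r^1,\dots,x_r^p)\in(\mathbb R^m)^p$, and we write $|x_r|^2=\frac1p\sum_i\|x_r^i\|^2$. All nodes of depth $\ell$ with last letter $b$ share the register $(\ell,b)$. A register is *inner* if $\ell>D_0$. For a node $\nu$ with register $r$, set

$$a_\nu^i=\langle u_\nu^i,x_r^i\rangle,\qquad a_\nu=(a_\nu^1,\dots,a_\nu^p),\qquad \bar a_\nu=\frac1p\sum_ia_\nu^i .$$

Both $|\bar a_\nu|$ and $\min_i|a_\nu^i|$ are at most $|x_r|$. The weights and thresholds are

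$$\gamma_\ell=\frac{10^{-5}}{B_\ell+1},\qquad W_{\ell+1}=\gamma_\ell W_\ell,\qquad W_{D_0+1}=1,\qquad \alpha_\ell=\frac{\gamma_\ell}{1000},\qquad \alpha_*=\min_\ell\alpha_\ell .$$

We write $W_r=W_\ell$ for $r=(\ell,b)$. By Section 2.2,

$$W_1\le\epsilon^{-(p+1)/p}/\lambda,\qquad W_{D+1}\ge n^{-19p}.\tag{3.1}$$

### 3.2 The potential

For $\alpha>0$, let $\psi:\mathbb R^p\to\mathbb R$ be the convolution of $(\min_ia^i-2\alpha)_+$ with a smooth probability density supported in $[-\alpha,\alpha]^p$. Write $a^{\min}=\min_ia^i$. Then:

- $(a^{\min}-3\alpha)_+\le\psi(a)\le(a^{\min}-\alpha)_+$;
- $\partial_i\psi\ge0$ and $\sum_i\partial_i\psi\le1$, with equality in the latter if $a^{\min}\ge3\alpha$;
- $\partial_i\psi(a)=0$ if $a^i>a^{\min}+2\alpha$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0.8]$, $\chi=1$ on $[0.9,\infty)$, and $0\le\chi'\le20$. For a node $\nu$ of depth $\ell$, take $\alpha=\alpha_\ell$ and define

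$$\psi_\nu=\psi(a_\nu),\qquad \Psi_\nu=\psi(a_\nu)-\psi(-a_\nu),\qquad \chi_\nu=\chi(\psi_\nu).$$

Call $\nu$ *on* if $\psi_\nu\ge0.9$. The activity of a proper nonroot node is

$$g_{\nu b}=\chi_{\nu0}\chi_{\nu1}\cdots\chi_{\nu(b-1)}(1-\chi_{\nu b}).$$

For the root, put $g=1$ and $\bar a=0$. A proper node $\nu$ of depth $\ell$ contributes $W_{\ell+1}g_\nu H_\nu$, where

$$H_\nu=\sum_{b=0}^{B_\ell}\Psi_{\nu b}+\frac{\bar a_{\nu0}}{100}+\frac{\Psi_{\nu B_\ell}\,\bar a_\nu}{100}.\tag{3.2}$$

The sum holds completed children in place. The second term starts the first child. The third starts $\nu$ itself once its last child is on. Let $\Phi^{\rm out}$ and $\Phi^{\rm in}$ be the sums of these contributions over the outer and the inner proper nodes. Every chain occurs once in $\Phi^{\rm in}$, whatever the labels are.

Fix a smooth $\rho_0:[0,\infty)\to[0,1.1]$ with $0\le\rho_0'\le1$ and $\rho_0(t)=t$ for $t\le1.05$. Let $\rho(x_r)=\rho_0(|x_r|)x_r/|x_r|$, applied to each register. Define

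$$F(x)=\sum_r\frac{W_r}2|x_r|^2-\Phi^{\rm out}(\rho(x))-\Phi^{\rm in}(x).$$

We say that $x$ *touches* a node $\nu$ with register $r$ if $|\langle u_\nu^1,\rho(x_r)^1\rangle|\ge\alpha_*$. If it does not, then $\chi_\nu\circ\rho$ and $\Psi_\nu\circ\rho$ vanish near $x$.

Expanding the factor $1-\chi_\nu$ and the sum (3.2) writes $g_\nu H_\nu$ as a sum of products, called *pieces*. The *guard* of an inner piece is the last node that contributes a factor $\chi$ or $\Psi$. The guard of an outer piece is the last such outer node, and it has number $0$ if there is none. The post-order gives the following property.

> **(G)** If an inner piece has guard number $j$, then all its nodes lie in one chain and have numbers at most $j+1$. If an outer piece has guard number $j$, then all its outer nodes have numbers at most $j+1$.

Indeed, only $\bar a_{\nu0}$ and $\bar a_\nu$ need checking. The node $\nu0$ immediately follows the preceding sibling of $\nu$, which appears in $g_\nu$. The node $\nu$ immediately follows $\nu B_\ell$. A task immediately follows its preceding sibling in the outer order.

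### 3.3 Absence of early stationary points

**Lemma 3.1 (Gradient lower bound).** Assume $\mathcal E_1$, and let $|x_r|\le1.1$ for every inner register.

**(a)** If $|x_r|>1.05$ for a register $r$, and $v=x_r/|x_r|$, then $\partial_vF(x)\ge0.02W_r$.

**(b)** Suppose that $|x_r|\le1.05$ for all $r$, and that $x$ does not touch the last outer node. Then some register $r$, of depth $\ell$, contains a direction $v$ with $|v|\le1$ and $\partial_vF(x)\le-5\alpha_\ell W_r/p$.

*Proof.* Consider first a point at which all registers have norm at most $1.1$. Two distinct nodes in one register satisfy

$$\bar a_\nu+\bar a_{\nu'}\le1.1\sqrt{2+2m^{-1/3}}<1.58 .$$

So at most one node per register has $\psi_\nu\ge0.79$. Near the point, at most one family of siblings at each depth therefore has nonzero activities. Telescoping gives, at each depth and for each node $\mu$ of that depth,

$$\sum_\nu g_\nu\le1,\qquad \sum_\nu\Big|\frac{\partial g_\nu}{\partial\chi_\mu}\Big|\le2.\tag{3.3}$$

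Also $|H_\nu|\le2(B_\ell+1)$ at depth $\ell$.

A register $r$ of depth $\ell$ occurs in two kinds of contributions. The *upper* ones come from depth $\ell-1$, have weight $W_r$, and involve $x_r$ only through $H$. The *lower* ones come from depth $\ell$, have weight $\gamma_\ell W_r$, and involve $x_r$ through $g$ and the last term of (3.2). Write $\alpha=\alpha_\ell$.

(a) Let $1\le|x_r|\le1.1$. The radial derivatives of $\psi_\nu$ and $\Psi_\nu$ have modulus at most $1+2\alpha$, and that of $\bar a_\nu$ at most $1$. By (3.3), the radial derivatives of the upper and lower contributions are bounded in modulus by

$$\big(1.011(1+2\alpha)+0.01\big)W_r\le1.025W_r,\qquad \gamma_\ell\big(80(B_\ell+1)(1+2\alpha)+0.011\big)W_r\le0.001W_r .$$

Composition with $\rho$ evaluates a contribution at $\rho(x)$ and multiplies its radial derivative by $\rho_0'\in[0,1]$. The bounds therefore apply to the terms of $F$. The quadratic term contributes at least $1.05W_r$, which proves (a).

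(b) Here $\rho$ and its derivative are the identity. The root has activity $1$, and its last child is not on. Suppose in general that $g_\nu=1$ and that some child of $\nu$ is not on. Let $\mu=\nu b$ be the first such child, with depth $\ell$ and register $r$, and put $a=a_\mu$. By (3.3), $g_\nu H_\nu$ is the only upper contribution that acts on $r$.

*Case 1: $a^{\min}\ge3\alpha$.* Since $\mu$ is not on, $a^{\min}\le0.9+3\alpha$. Take $v^i=u_\mu^i$ when $a^i\le a^{\min}+2\alpha$, and $v^i=0$ otherwise. Then $\partial_v\Psi_\mu=1$, so $\partial_vH_\nu\ge0.989$. The lower contributions are bounded as in (a). Hence

$$\partial_vF\le(0.9+5\alpha-0.989+0.001)W_r\le-0.08W_r .$$

*Case 2: $a^i<3\alpha$ for some $i$.* Take $v^i=u_\mu^i$, with the other parts zero. The quadratic term contributes at most $3\alpha W_r/p$, and $\partial_vH_\nu\ge0$. We have $\partial_v\chi_\mu=0$, while $|\partial_v\chi_{\mu'}|\le20m^{-1/3}$ for every other node $\mu'$. Differentiating the activities thus contributes $o(W_r)$. There are three possibilities.

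- If $b=0$, then $\partial_vH_\nu\ge0.01/p$, and the claim follows.
- If $b\ge1$ and all children of $\mu$ are on, then $g_\mu=1$. The last term of $H_\mu$ has weighted derivative at least $0.009\gamma_\ell W_r/p=9\alpha W_r/p$. Hence $\partial_vF\le-5\alpha W_r/p$.
- If $b\ge1$ and some child of $\mu$ is not on, then $g_\mu=1$, and we repeat the argument with $\mu$ in place of $\nu$.

The repetition ends because the depth increases. ∎

## 4 Polynomial realization of the inner levels

We will use the coordinates $W_rx_r$, in which Lemma 3.1 gives a constant lower bound on the gradient. The outer terms then have bounded derivatives. The inner terms vary on very small scales and have large derivatives of order $p+1$. We replace them by a polynomial of degree $p$, whose size does not affect the Lipschitz constant of $\nabla^pf$.

### 4.1 Storing the chains in a tensor

Set $\eta=10^{-9}/p$ and $\kappa=2\cdot4^p$. Let $R(x)$ be the largest $|x_r|$ over the inner registers, and let $\mathcal X=\{x:R(x)\le1.1\}$. In this subsection, $v$ denotes a direction with $|v|\le1$ in an inner register $r$.

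A *type* $\tau$ specifies an inner depth $\ell$, a letter $b\ge1$, one of the pieces, a monomial in the coordinates $a^i_\mu$ of that piece, and a coefficient $c_\tau$. Let $\mathcal N_\tau$ be the set of nodes of depth $\ell$ with last letter $b$, and let $W_\tau=W_{\ell+1}$. For $\nu\in\mathcal N_\tau$, write $M_{\tau\nu}(x)$ for the monomial attached to $\nu$. Its guard is that of the piece. Distinct nodes of $\mathcal N_\tau$ use disjoint sets of keys.

**Lemma 4.1 (Approximation by monomials).** There is a deterministic list of types, with at most $C_p$ types per depth, $|c_\tau|\le C_p$, and degrees at most $d_0=d_0(p)$, such that the following hold.

**(a)** Each $M_{\tau\nu}$ contains each of the $p$ coordinates of its guard to a power at least $\kappa$. It has odd total degree in the coordinates of the children of $\nu$.

**(b)** On $\mathcal E_1$ and for $x\in\mathcal X$, each $\sum_\nu M_{\tau\nu}$ and its gradient are bounded by $C_p$, and

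$$\Big|\partial_v\Big(\Phi^{\rm in}-\sum_\tau c_\tau W_\tau\sum_{\nu\in\mathcal N_\tau}M_{\tau\nu}\Big)\Big|\le\eta W_r .$$

*Proof.* See Appendix A. ∎

These monomials have degree larger than $p$. We compress them using the parameters

$$\xi_i=\lambda^{-7\cdot4^{p-i}},\qquad n_i=\lceil m\lambda\xi_i^{-2}\rceil\qquad(1\le i\le p).$$

**Lemma 4.2 (Sketches).** Let $1\le i\le p$ and $\kappa\le j'\le j\le d_0$. There are matrices $A_1,\dots,A_j$ of norm at most $n$ for which the recursion

$$h_0=e_1\in\mathbb R^{n_i},\qquad h_t=A_t(h_{t-1}\otimes x_t)\in\mathbb R^{n_i}$$

defines a multilinear map $h(x_1,\dots,x_j)=h_j$ with the following properties. For unit arguments in $\mathbb R^m$,

$$\Big|\langle h(x_1,\dots,x_j),h(x_1',\dots,x_j')\rangle-\prod_t\langle x_t,x_t'\rangle\Big|\le\xi_i.\tag{4.1}$$

If the last $j'$ arguments all equal one uniform unit vector $u$, and the others are fixed unit vectors, then $\|\mathbb E_uh\|\le1/m$.

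*Proof.* See Appendix A. ∎

For each type, split the linear factors of its monomial into $p$ groups. Group $i$ receives all copies of the $i$th guard coordinate, listed last. Factors from other nodes go to group $1$. Fix a sketch for each group, using $(\xi_i,n_i)$ for group $i$.

Each factor is the inner product of a key vector and a register vector. Applying the sketch of group $i$ to the register vectors gives $Y_{\tau i}(x)$, which does not depend on $\nu$ or on the keys. Applying it to the key vectors gives $h_{\tau\nu i}$. Define

$$s_{\tau\nu}=\bigotimes_{i=1}^ph_{\tau\nu i},\qquad T_\tau=\sum_{\nu\in\mathcal N_\tau}s_{\tau\nu}+\sigma Z_\tau,\qquad \sigma^2=\frac1{m\lambda},$$

where the $Z_\tau$ have independent standard normal entries. We call $s_{\tau\nu}$ a *signal*, and its guard is that of $M_{\tau\nu}$. The signals and $T=(T_\tau)_\tau$ are regarded as vectors in $\mathcal H=\bigoplus_\tau\bigotimes_i\mathbb R^{n_i}$. Each key occurs in at most $C_p$ signals. Finally, set

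$$P(x)=\sum_\tau c_\tau W_\tau\langle T_\tau,Y_{\tau1}(x)\otimes\dots\otimes Y_{\tau p}(x)\rangle .$$

**Lemma 4.3 (Accuracy of the stored tensor).** The following hold on an event $\mathcal E\subseteq\mathcal E_1$ of probability $1-o(1)$.

**(a)** $|\partial_v(P-\Phi^{\rm in})|\le2\eta W_r$ on $\mathcal X$.

**(b)** For all $x$,

$$|P(x)|\le C_p\sum_{r\ \rm inner}W_r(1+|x_r|^{d_0}),\qquad |\partial_vP(x)|\le C_pW_r(1+R(x))^{d_0}.$$

**(c)** The Gram matrix of all signals has norm at most $C$, and $\|T\|\le n^p$.

*Proof.* See Appendix A. ∎

### 4.2 Reduction to degree $p$

Let $J\ge d_0$ be an integer. Let $Y(x)$ list the vectors $h_1,\dots,h_j$ in the recursions for all the $Y_{\tau i}(x)$. Append the scalars $(|x_r|/1.07)^{2t}$, $1\le t\le J$, for each inner register.

Every entry of $Y$ is homogeneous in each register and has total degree between $1$ and $2J$. The recursions show that $Y(x)$ is the unique solution of a system $y=\Theta(x,y)$. Here $\Theta$ has degree at most two, and each of its entries uses only the inner registers and entries of $y$ of lower degree.

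Let $y_{\tau i}$ and $y_r$ be the entries of $y$ corresponding to $Y_{\tau i}$ and $(|x_r|/1.07)^{2J}$. With $\omega=W_{D+1}/n^2$, define

$$U(y)=\sum_{r\ \rm inner}W_ry_r^2+\|\omega y\|^{p+1}-\sum_\tau c_\tau W_\tau\langle T_\tau,y_{\tau1}\otimes\dots\otimes y_{\tau p}\rangle,$$

$$f_0(z)=\sum_r\frac{W_r}2|x_r|^2-\Phi^{\rm out}(\rho(x))+U(y)+\Lambda\|y-\Theta(x,y)\|^2,\qquad z=\big((W_rx_r)_r,\ \omega y\big).\tag{4.2}$$

There are at most $m\lambda^{C}\le n$ variables, and we pad with unused ones. The penalty in (4.2) is quartic, which is why we require $p\ge4$.

**Proposition 4.4 (Properties of the instance).** There are $J$ and $C_2$ depending only on $p$, a deterministic $\Lambda=n^{O(1)}$, and constants $C_1,c_1>0$ such that, on $\mathcal E$:

**(a)** $\nabla^pf_0$ is $C_1$-Lipschitz, $f_0(0)-\inf f_0\le C_1W_1$, and $\|\nabla^jf_0(0)\|\le n^{C_2}$ for $1\le j\le p$.

**(b)** If $\|\nabla f_0(z)\|\le c_1$, then $x$ touches the last outer node.

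*Proof.* See Appendix A. ∎

## 5 Information about the stored chains

### 5.1 A single key

**Lemma 5.1 (A fixed subspace misses a fresh signal).** Let $\Pi$ be an orthogonal projection on $\mathcal H$ of rank at most $m^{p-\delta'}$. Let $s$ be a signal, and fix all keys except that of its guard. Then

$$\Pr(\|\Pi s\|^2>\lambda^{-6})\le e^{-m/(4\lambda^2)} .$$

*Proof.* Write $s=h_1(u^1)\otimes\dots\otimes h_p(u^p)$, where $u$ is the key of the guard. By (4.1), $\|h_i\|^2\le2$. Since $\xi_i\ge\lambda^{-\kappa}$, it also gives

$$|\langle h_i(a),h_i(b)\rangle|\le2\xi_i\quad\text{for unit vectors with }|\langle a,b\rangle|\le1/\lambda .$$

Fix a unit vector $v$, and consider the unit vectors $a$ with $|\langle v,h_i(a)\rangle|\ge2\sqrt{\xi_i}$. Suppose that $N$ of them have pairwise inner products of modulus at most $1/\lambda$. The Gram matrix of their sketches then gives $4\xi_iN\le2+2\xi_iN$, so $N\le1/\xi_i$. Taking a maximal such family and applying (F1), we obtain

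$$\Pr\big(|\langle v,h_i(u^i)\rangle|\ge2\sqrt{\xi_i}\big)\le2\xi_i^{-1}e^{-m/(2\lambda^2)}.\tag{5.1}$$

Now let $0\preceq M\preceq2^pI$ with $\operatorname{tr}M\le\xi_im\lambda^{-3}$. The eigenvectors of $M$ with eigenvalue above $\xi_i$ span a space of dimension at most $m\lambda^{-3}$. Apply (5.1) on a $1/2$-net of its unit sphere. Except with probability $e^{-m/(3\lambda^2)}$, the projection of $h_i(u^i)$ onto this space has norm at most $4\sqrt{\xi_i}$. In that case

$$\langle h_i(u^i),Mh_i(u^i)\rangle\le C_p\xi_i.\tag{5.2}$$

Expose $u^1,\dots,u^p$ in turn. Define $M_i$ by

$$\langle y,M_iy\rangle=\frac1{n_{i+1}\cdots n_p}\sum_{j_{i+1},\dots,j_p}\big\|\Pi\big(h_1\otimes\dots\otimes h_{i-1}\otimes y\otimes e_{j_{i+1}}\otimes\dots\otimes e_{j_p}\big)\big\|^2,$$

with the tensors placed in the summand of $\mathcal H$ that contains $s$. Then $M_i\preceq2^pI$, and $M_i$ depends only on $u^1,\dots,u^{i-1}$. We have $\operatorname{tr}M_1\le m^{1-\delta'}\le\xi_1m\lambda^{-3}$. If (5.2) holds for $M_i$, then $\xi_i=\xi_{i+1}^4$ gives

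$$\operatorname{tr}M_{i+1}=n_{i+1}\langle h_i,M_ih_i\rangle\le C_pm\lambda\xi_{i+1}^2\le\xi_{i+1}m\lambda^{-3}.$$

So, except with probability $pe^{-m/(3\lambda^2)}$, we get $\|\Pi s\|^2=\langle h_p,M_ph_p\rangle\le C_p\lambda^{-7}$. ∎

### 5.2 Many chains with advice

Consider the following game. A player knows the key of node $1$ of every chain. The player also receives $2S$ bits of advice, which may depend arbitrarily on the inner keys and on $T$.

There are $K-2$ rounds. In round $t$, the player chooses a subspace of $\mathcal H$ containing the previous one, with projection $\Pi_t$. At the same time, the player submits test vectors in $\mathbb R^m$ of norm at most $2\sqrt p$. A test $x$ *hits* an inner node $\nu$ if $|\langle u_\nu^1,x\rangle|\ge\alpha_*$. The player then learns $\Pi_tT$, the nodes that were hit, and their keys. The final subspace has dimension at most $m^{p-\delta'}$, and there are at most $m^p$ tests in total.

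**Proposition 5.2 (Advice helps on few chains).** Uniformly over strategies and advice rules, the probability of hitting node $K$ in at least $w/\lambda$ chains is $o(1)$.

*Proof.* Let $\mathcal G$ be the event that the Gram bound of Lemma 4.3(c) holds. Fix the advice string, so that the strategy is deterministic. We prove

$$\Pr(\text{success and }\mathcal G)\le\exp(-cwm\lambda^{-11}).\tag{5.3}$$

Since $S\le wm\lambda^{-13}$, a union bound over the $2^{2S}$ strings then proves the proposition.

*Step 1: success forces jumps.* Say that a node is *reached* by round $t$ if it has been hit by then, or if it guards a signal $s$ with $\|\Pi_ts\|^2>\lambda^{-6}$. Node $1$ counts as reached from the start, and $\Pi_0=0$.

On success, select $w'=\lceil w/\lambda\rceil$ chains in which node $K$ is hit. In each such chain $c$, the largest reached number increases by at least two in some round $t_c$. Let $j_c\ge3$ be its new value. Let $\Sigma_c$ be the sum of the signals that involve the key of node $j_c$ of this chain.

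By (G), these signals have guard numbers at least $j_c-1$. None of these guards was reached by round $t_c-1$. Therefore

$$d_c:=\Pi_{t_c-1}\Sigma_c\qquad\text{satisfies}\qquad\|d_c\|^2\le C\lambda^{-6}.$$

*Step 2: selecting jumps with a small sum.* Split $\{1,\dots,t_c-1\}$ into dyadic intervals, at most one of each length. For a fixed length, the projections $\sum_{t\in I}(\Pi_t-\Pi_{t-1})$ of distinct intervals $I$ have orthogonal ranges. On $\mathcal G$, a sum of $N$ of the vectors $\Sigma_c$ has squared norm at most $CN$. Each length therefore contributes a vector of squared norm at most $Cw'$ to $\sum_cd_c$. There are $O(\lambda)$ lengths, so

$$\Big\|\sum_cd_c\Big\|^2\le C\lambda^2w' .$$

Let $\mathcal J$ be a uniform subset of the selected chains of size $w_0=\lfloor w\lambda^{-9}\rfloor$. Expanding the square gives

$$\mathbb E_{\mathcal J}\Big\|\sum_{c\in\mathcal J}d_c\Big\|^2\le\frac{w_0}{w'}\sum_c\|d_c\|^2+\Big(\frac{w_0}{w'}\Big)^2\Big\|\sum_cd_c\Big\|^2\le Cw_0\lambda^{-6}.$$

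Hence success and $\mathcal G$ imply that, for some *pattern* $(\mathcal J,(j_c,t_c)_{c\in\mathcal J})$ with $|\mathcal J|=w_0$, the following event $E$ occurs:

- for each $c\in\mathcal J$, node $j_c$ is not hit before round $t_c$ and is reached by round $t_c$;
- $V:=\|\sum_{c\in\mathcal J}d_c\|^2\le Cw_0\lambda^{-6}$.

There are at most $(wK^2)^{w_0}\le e^{Cw_0\lambda}$ patterns.

*Step 3: change of measure.* Fix a pattern. Modify the game so that hits on node $j_c$ of chain $c$ are not reported before round $t_c$. This does not change the probability of $E$. Call the resulting law $\mathbb P$.

Given the keys and the earlier replies, the new observation $(\Pi_t-\Pi_{t-1})T$ is Gaussian with covariance $\sigma^2(\Pi_t-\Pi_{t-1})$. Its mean is the projection of the sum of all signals. Define $\mathbb Q$ by subtracting from this mean the vector

$$b_t=(\Pi_t-\Pi_{t-1})\sum_{c\in\mathcal J:\ t_c>t}\Sigma_c .$$

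The $b_t$ are orthogonal and sum to $\sum_{c\in\mathcal J}d_c$, so $\sum_t\|b_t\|^2=V$. Let $L=d\mathbb P/d\mathbb Q$. Under $\mathbb Q$, the likelihood ratio of round $t$ has conditional second moment $\exp(\|b_t\|^2/\sigma^2)$. Hence $\mathbb E_{\mathbb Q}[L^2e^{-V/\sigma^2}]=1$, and Cauchy–Schwarz gives

$$\mathbb P(E)\le\mathbb Q(E)^{1/2}\exp(Cw_0m\lambda^{-5}).\tag{5.4}$$

Under $\mathbb Q$, the key of node $j_c$ does not enter any reply before round $t_c$. Condition on the noise and on all keys outside the pattern, and expose the pattern keys in increasing order of $t_c$. When the key of node $j_c$ is exposed, the player's choices through round $t_c$ are already determined. So are the other keys of chain $c$. By Lemma 5.1 and (F1), the conditional probability that this node is reached by round $t_c$ is at most

$$C_pe^{-m/(4\lambda^2)}+2m^pe^{-cm}\le e^{-m/(5\lambda^2)} .$$

Thus $\mathbb Q(E)\le\exp(-w_0m/(5\lambda^2))$. Inserting this in (5.4) and summing over patterns proves (5.3). ∎

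## 6 Oracle complexity and memory

### 6.1 The lower bound

**Theorem 6.1 (Memory–query tradeoff).** For each $p\ge4$ there is $C_0=C_0(p)\ge p$ with the following property. Let $\delta\in(0,1)$ and $A\ge C_0$, and let $n$ be sufficiently large in terms of $p,\delta,A$. Suppose that

$$n^{-A}\le\epsilon\le n^{-C_0},\qquad k,S\ge n,\qquad kS\le n^{p+1-\delta}.$$

Consider an $S$-bit method that makes $Q$ $k$-queries. Suppose that, for every $f$ satisfying Assumption 2.1, it returns $x$ with $\|\nabla f(x)\|\le\epsilon$ with probability at least $2/3$. Then

$$\boxed{\,Q\ \ge\ \frac{n^{p+1-\delta}}{kS}\,\epsilon^{-(p+1)/p}.\,}\tag{6.1}$$

*Proof.* *Step 1: the input.* Take $C_0=p(C_2+1)$, and set

$$f(z)=\frac{\epsilon\theta}{c_1}f_0(z/\theta),\qquad\theta=(C_1\epsilon/c_1)^{1/p}.$$

On $\mathcal E$, Proposition 4.4 shows that $\nabla^pf$ is $1$-Lipschitz. By (3.1), the initial gap is at most $C/\lambda\le1$. Also $\|\nabla^jf(0)\|\le C\epsilon^{1/p}n^{C_2}\le1$. So $f$ satisfies Assumption 2.1.

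We identify query points with their coordinates $(x,y)$ and regard the output as query $Q+1$. With probability at least $2/3-o(1)$, this query touches the last outer node. We may assume $Q\le n^{C}$, since otherwise (6.1) holds.

Let $t_j$ be the first time at which a query touches an outer node numbered at least $j$, with $t_j=\infty$ if there is none. Let $f^{[j]}$ be $f$ with all outer pieces of guard number greater than $j$ deleted. Before time $t_{j+1}$, the replies for $f$ and $f^{[j]}$ agree.

Fix a task $\mu$, with number $i$. Node $i-1$ is its preceding sibling. Every piece of $g_\mu H_\mu$ has guard number $i-1$ or $i$, and $c(\mu)$ occurs in no other piece.

*Step 2: a task cannot be bypassed.* Remove from $f^{[i-1]}$ the remaining piece of $g_\mu H_\mu$ that contains $\Psi_{\mu2}\bar a_\mu$, and call the result $f^\circ$. By (G), $f^\circ$ is independent of the outer keys numbered at least $i$. By (F1), the run on $f^\circ$ touches none of these nodes, except with probability $n^Ce^{-cm}$.

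Outside this exceptional event, suppose that $t_i<\infty$ in the run on $f$. The two runs must then receive different replies at a first time $t<t_i$. Near that query $f=f^{[i-1]}$, so the removed piece does not vanish identically there. The query therefore touches both node $i-1$ and $\mu2$.

A union bound over tasks gives the following with probability $1-o(1)$. For every task with $t_i<\infty$, some query with time in $[t_{i-1},t_i)$ touches node $K$ of chain $c(\mu)$.

*Step 3: most tasks are slow.* Call $\mu$ *fast* if $t_{i-1}<\infty$ and one of the $K-2$ queries starting at time $t_{i-1}$ touches node $K$ of chain $c(\mu)$. We claim that $\Pr(\mu\text{ is fast})=o(1)$, uniformly in $\mu$.

Condition on the seed, the outer keys, and all labels except $c(\mu)$. These are independent of the inner keys and of $T$. The pair consisting of $t_{i-1}$ and the state just before that query is determined by the run on $f^{[i-2]}$. It therefore does not depend on $c(\mu)$. It occupies $S+O(\lambda)\le2S$ bits, and we use it as advice in the game of Section 5.2.

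Starting from this advice, the player runs $w$ copies of the method in parallel for $K-2$ steps, one for each value of $c(\mu)$. A copy stops if it reaches its output.

By (4.2), $f$ is affine in $T$ with a known linear part. Each reply therefore requires at most $k$ linear measurements of $T$. The remaining terms involve inner keys only through the functions $H$ of the tasks. These use the known first keys and the factors $\Psi$ of the top nodes of the chains. Such a factor vanishes locally unless its node is touched. Submitting the three tests $\rho(x_r)^1$, for $r$ of depth $D_0+1$, reveals every key that is needed.

The simulation is thus exact. It uses dimension at most $wKk\le m^{p-\delta'}$ and at most $3wK\le m^p$ tests. By Proposition 5.2, with probability $1-o(1)$, fewer than $w/\lambda$ values of $c(\mu)$ make $\mu$ fast. The true label is uniform and independent of everything used in the simulation. This proves the claim.

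*Step 4: counting.* By Markov's inequality, at most half of the tasks are fast, with probability $1-o(1)$. So with positive probability this holds together with the conclusion of Step 2, and all $t_j$ are finite. Each task that is not fast then has $t_i-t_{i-1}\ge K-2$. The intervals $[t_{i-1},t_i)$ are disjoint, and hence

$$Q\ge\tfrac12(K-2)B^{D_0}.$$

Now (2.1) and (2.2) give (6.1). ∎

### 6.2 Comparison with dense storage

The following bound extends the block and subblock schedule of [11] to any number of missing tensors. For $d=1$ and $d=2$, the query counts are those of [9] and [11].

**Proposition 6.2 (Dense multi-rate method).** Let $1\le q<p$, $d=p-q$, $n\ge2$ and $\epsilon\le1/2$. Under Assumption 2.1, a deterministic method with $O_p(n^p\log(n/\epsilon))$ bits finds $x$ with $\|\nabla f(x)\|\le\epsilon$ using

$$O_p\big(n^{d(d+1)/(2p)}\epsilon^{-(p+1)/p}+n^d\big)$$

bundled order-$q$ queries.

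*Proof.* Set $r=\frac18\epsilon^{1/p}n^{-d(d+1)/(2p)}$ and $x_0=0$. The method stores a polynomial $G$ of degree at most $p$ through its derivatives at the current point.

At step $t$, let $j$ be the largest integer in $\{0,\dots,d\}$ with $n^j\mid t$. Overwrite the stored derivatives of orders $1,\dots,q+j$ by those of $f$ at $x_t$. Mixed forward differences of $\nabla^qf$ provide them with $O_p(n^j)$ queries. Stop if $\|\nabla f(x_t)\|\le\epsilon$. Otherwise choose

$$s_t\in\arg\min_{\|s\|\le r}\ G(x_t+s)+\tfrac\epsilon2\|s\|,$$

set $x_{t+1}=x_t+s_t$, and re-expand $G$ at $x_{t+1}$.

Assume first that the differences are exact. We claim that, along the polygonal path of iterates,

$$\|\nabla^{q+j}(f-G)\|\le\prod_{i=j}^d(n^ir)\qquad(1\le j\le d).$$

This derivative is reset to zero every $n^j$ steps, and overwriting lower orders does not affect it. Between resets, its rate of change is at most the bound for $j+1$, or at most $1$ when $j=d$. The claim follows by downward induction.

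Orders $1,\dots,q$ are reset at every step. On each segment we therefore have

$$\|\nabla(f-G)\|\le n^{d(d+1)/2}r^p\le\epsilon/8 .$$

If $\|s_t\|<r$, then $\|\nabla G(x_{t+1})\|\le\epsilon/2$, and the next test succeeds. Otherwise $f$ decreases by at least $3\epsilon r/8$. So there are $N=O(1/(\epsilon r))$ steps and $\sum_jO_p(n^j)(1+N/n^j)=O_p(N+n^d)$ queries.

The iterates stay within distance $O(1/\epsilon)$ of the origin, so all stored numbers are polynomially bounded in $n/\epsilon$. An error $\zeta$ in each reconstruction and rounding adds at most $O(n^j\zeta)$ at level $j$ of the induction. Taking the difference increment, and then the rounding unit, to be large enough powers of $\epsilon/n$ preserves the stopping argument and a decrease of $\epsilon r/4$ per step. Thus $O_p(\log(n/\epsilon))$ bits per coefficient suffice. ∎

**Corollary 6.3 (Cost of discarding the tensors).** Let $1\le q<p$, $d=p-q$ and $0<\delta\le1/6$. Take $n$ and $\epsilon$ as in Theorem 6.1. Consider an $S$-bit method that succeeds with probability at least $2/3$ using $Q$ bundled order-$q$ queries.

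**(a)** If $S\le n^{1+\delta}$, then $Q\ge n^{d-3\delta}\epsilon^{-(p+1)/p}$.

**(b)** If $Q\le n^{d(d+1)/(2p)+\delta}\epsilon^{-(p+1)/p}$, then $S\ge n^{d+1-d(d+1)/(2p)-3\delta}$.

*Proof.* For large $n$, we have $n\le\binom{n+q}q\le2n^q$. Memory can always be padded. For (a), apply Theorem 6.1 with $S=\lceil n^{1+\delta}\rceil$. For (b), suppose that $S$ is below the stated threshold and pad it to the ceiling of that threshold. This value is at least $n$, because $d(d+1)/(2p)\le d/2$. Theorem 6.1 then gives $Q\ge\frac14n^{d(d+1)/(2p)+2\delta}\epsilon^{-(p+1)/p}$, a contradiction. ∎

In this range of $\epsilon$, the additive term in Proposition 6.2 is dominated by the first term. Part (b) therefore applies to every method whose query count is within a factor $n^{o(1)}$ of the optimum.

**Remark 6.4 (Scope).** We do not prove a matching upper bound for methods with little memory. Part (b) gives a necessary amount of storage, not a sufficient one. For $q=p-2$, for example, it leaves open the range between $n^{3-3/p}$ and $n^p$ bits. The lower bound is a worst-case statement and does not exclude savings under sparsity or low-rank assumptions.

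## 7 Conclusions

For $p\ge4$, the query savings of lazy and multi-rate regularization depend on storage. With nearly linear memory, every method pays at least the dimension factor of a full reconstruction at each step, up to $n^{o(1)}$. In particular, the factor $n^{3/p}$ for an order-$(p-2)$ oracle has no matrix-free counterpart. Gradient methods need $n^{(p+1)/2-o(1)}$ bits to be query-optimal.

Two questions remain. The first is whether query optimality requires all $n^{p-o(1)}$ bits of a dense tensor. The second is whether nearly linear memory permits the rate $\epsilon^{-(p+1)/p}$ with any polynomial dimension factor.

## Appendix A. Technical proofs

**Proof of Lemma 4.1.** We first show that, on $\mathcal E_1$,

$$\sum_{\nu\ \rm inner}|\langle u_\nu^1,x\rangle|^{\kappa-1}\le C_p\qquad(\|x\|\le2\sqrt p).\tag{A.1}$$

Suppose that $N$ of these inner products exceed $m^{-1/8}$ in modulus. The sum of their squares lies between $Nm^{-1/4}$ and $4p(1+Nm^{-1/3})$. Hence $N\le8pm^{1/4}$, and that sum is at most $8p$. By (2.1), the other terms of (A.1) contribute at most $m^{p-1-(\kappa-1)/8}\le1$.

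Fix $\ell$, $b$ and one of the pieces. For all nodes concerned, the piece is the same smooth function $\varphi$ of at most $6p$ coordinates. These functions come from a finite list that depends only on $p$, because inner nodes have $B_\ell\in\{0,2\}$.

Let $\pi$ be the guard. The function $\varphi$ vanishes whenever some $|a_\pi^i|\le10^{-9}$. So $\varphi/\prod_i(a_\pi^i)^\kappa$ extends smoothly by zero. Like each term of (3.2), it is odd under a simultaneous sign change of the coordinates of the children, since $\kappa$ is even.

Approximate this quotient by a polynomial, within $\eta'$ in the $C^1$ norm, on the cube where all coordinates have modulus at most $2\sqrt p$. Keep the odd part and multiply by $\prod_i(a_\pi^i)^\kappa$. The resulting monomials define the types and satisfy (a).

The approximation error and its gradient are at most $C_p\eta'|a_\pi^1|^{\kappa-1}$, with a constant independent of $\eta'$. Distinct nodes have distinct guards, so (A.1) bounds the sum of these errors by $C_p\eta'$. A register $r$ occurs only in pieces from two depths, and their weights are at most $W_r$. A small enough $\eta'=\eta'(p)$ gives the estimate in (b). The bound on $\sum_\nu M_{\tau\nu}$ and its gradient also follows from (A.1). ∎

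**Proof of Lemma 4.2.** Draw the entries of all $A_t$ independently from $\mathcal N(0,1/n_i)$. Their Frobenius norms are at most $n$ with probability $1-o(1)$.

Fix two lists of unit arguments. Apply (F3) successively, with tolerance $\xi_i/(2j)$, to the two squared norms and the inner product. The errors add, so (4.1) holds with $\xi_i/2$ except with probability $Ce^{-cm\lambda}$. The difference in (4.1) is a $2j$-linear form. By (F2), a union bound over $e^{Cm}$ lists proves (4.1) for all unit arguments.

For the last assertion, write $\mathbb E_uh=\mathcal Mh_{j-j'}$, where the linear map $\mathcal M$ depends only on the last $j'$ matrices. Each $A_t$ preserves inner products in expectation. With $u'$ an independent copy of $u$, this gives

$$\mathbb E\|\mathcal M\|_F^2=n_i\,\mathbb E\langle u,u'\rangle^{j'}\le Cn_im^{-\kappa/2}.$$

So $\|\mathcal M\|\le1/(2m)$ with probability $1-o(1)$. The net argument also gives $\|h_{j-j'}\|\le2$ for all unit arguments. Fix matrices for which all these events hold. ∎

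**Proof of Lemma 4.3.** Fix a type, and give each linear factor of its monomial a separate vector argument. Then

$$\Big\langle T_\tau,\bigotimes_iY_{\tau i}\Big\rangle-\sum_\nu M_{\tau\nu}=\sigma\Big\langle Z_\tau,\bigotimes_iY_{\tau i}\Big\rangle+\sum_\nu X_\nu,\qquad X_\nu=\prod_i\langle h_{\tau\nu i},Y_{\tau i}\rangle-M_{\tau\nu},\tag{A.2}$$

is a multilinear form. Fix unit arguments. The Gaussian term exceeds $\lambda^{-1/4}$ in modulus with probability at most $2e^{-cm\sqrt\lambda}$.

The $X_\nu$ are independent, because they use disjoint keys. They are symmetric by Lemma 4.1(a), and $|X_\nu|\le C\lambda^{-7}$ by (4.1).

Condition on the keys other than that of the guard $\pi$. The vectors $h_{\tau\nu i}$ are then independent. Each is a $C$-Lipschitz function of $u_\pi^i$ whose mean has norm at most $1/m$. By (F1), for each unit vector $a$,

$$\Pr(|\langle h_{\tau\nu i},a\rangle|>t)\le Ce^{-cmt^2}.\tag{A.3}$$

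The monomial $M_{\tau\nu}$ likewise contains $p$ factors with this tail, and its other factors have modulus at most $1$. Hence $\Pr(|X_\nu|>t)\le Ce^{-cmt^{2/p}}$.

Since $p\ge4$, we have $m\lambda|X_\nu|\le o(m)|X_\nu|^{2/p}$. Symmetry and the tail bound give

$$\mathbb Ee^{m\lambda X_\nu}\le1+m^2\lambda^2\,\mathbb E\big[X_\nu^2e^{m\lambda|X_\nu|}\big]\le1+C\lambda^2m^{2-p}.$$

By (2.1), the product of these bounds over $\nu$ is at most $e^m$. Thus $|\sum_\nu X_\nu|\le\lambda^{-1/2}$, except with probability $2e^{m-m\sqrt\lambda}$. By (F2), with probability $1-o(1)$, the form (A.2) has norm $o(1)$ for all $O(\lambda)$ types.

Together with Lemma 4.1(b), this proves (a). It also bounds each polynomial $\langle T_\tau,\bigotimes_iY_{\tau i}(x)\rangle$ and its gradient by $C_p$ on $\mathcal X$. That polynomial is homogeneous and involves only registers with $W_r\ge W_\tau$. Each register occurs in at most $C_p$ types. This proves (b).

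Finally, (A.3) and conditional independence give $\mathbb E\,s_{\tau\nu}s_{\tau\nu}^\top\preceq(C/m)^pI$. We also have $\|s_{\tau\nu}\|^2\le2^p$. Apply (F4) to each type, with $\mu=C/m$ and a large constant $t$. Signals of different types are orthogonal, so this proves the Gram bound. Since $\mathbb E\|T\|^2\le n^p$, Markov's inequality gives the bound on $\|T\|$. ∎

**Proof of Proposition 4.4.** *Step 1: the graph $y=Y(x)$.* Let $\Gamma(t)=(t/1.07)^{4J}$. On the graph, (4.2) equals

$$F^*(x)=F(x)+(\Phi^{\rm in}-P)(x)+\sum_{r\ \rm inner}W_r\Gamma(|x_r|)+\|\omega Y(x)\|^{p+1}.$$

With $C_p$ from Lemma 4.3(b), choose $J=J(p)\ge d_0$ so that

$$\Gamma'(t)\le\eta\quad(0\le t\le1.05),\qquad \Gamma'(t)\ge2C_p(1+t)^{d_0}\quad(t\ge1.1).$$

The proof of Lemma 4.2 also bounds every intermediate sketch by $2$ on unit arguments, and we choose the sketches accordingly. Then, for $|v|\le1$,

$$\|Y(x)\|+\|\partial_vY(x)\|\le n(1+R(x))^{2J}.\tag{A.4}$$

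Suppose that $x$ does not touch the last outer node. We claim that some register $r$ contains a direction $v$ with $|v|\le1$ and

$$|\partial_vF^*(x)|\ge cW_r(1+R(x))^{2J}.\tag{A.5}$$

The last two terms of $F^*$ have nonnegative radial derivatives in every register, by homogeneity. There are three cases.

- If $R(x)>1.1$, take the radial direction in an inner register attaining $R(x)$. As in Lemma 3.1(a), the quadratic term dominates $\Phi^{\rm out}\circ\rho$. Lemma 4.3(b) then gives $\partial_vF^*\ge W_r\Gamma'(R(x))/2$.
- If $R(x)\le1.1$ and some $|x_r|>1.05$, use Lemma 3.1(a) and Lemma 4.3(a).
- Otherwise use Lemma 3.1(b). For an outer register, $\partial_vF^*=\partial_vF$. For an inner register, the two derivatives differ by at most $(3\eta+o(1))W_r$, whereas $5\alpha_\ell/p\ge16\eta$.

This proves (A.5).

*Step 2: nearly stationary points are close to the graph.* Suppose that $\|\nabla f_0(z)\|\le1$, and let $x^{\rm in}$ denote the inner registers. Differentiate (4.2) along $\dot x^{\rm in}=x^{\rm in}$ and $\dot y_j=\deg(Y_j)\,y_j$. Each entry of $y-\Theta(x,y)$ is homogeneous for these weights, so the penalty has a nonnegative derivative. It follows that

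$$\sum_{r\ \rm inner}W_r|x_r|^2+\|\omega y\|^{p+1}\le n^{O(1)}\|y\|^p+C\|(x^{\rm in},y)\| .$$

By (3.1), $\|(x^{\rm in},y)\|\le n^{O(1)}$. This exponent, and those in the rest of Steps 2 and 3, do not depend on $\Lambda$.

The matrix $\partial_y\Theta$ is nilpotent of index at most $2J$, so $\|(I-\partial_y\Theta)^{-1}\|\le n^{O(1)}$. The $y$-gradient of (4.2) is

$$\nabla U(y)+2\Lambda(I-\partial_y\Theta)^\top(y-\Theta).$$

Hence $\|y-\Theta\|\le n^{O(1)}/\Lambda$. Induction on the degree gives $\|y-Y(x)\|\le n^{O(1)}/\Lambda$.

*Step 3: proof of (b).* Suppose also that $x$ does not touch the last outer node. Take $v$ from (A.5), and put $\dot y=(I-\partial_y\Theta)^{-1}\partial_x\Theta\,v$. The penalty has zero derivative along $(v,\dot y)$. By Step 2, $\|\dot y-\partial_vY(x)\|\le n^{O(1)}/\Lambda$. The derivative of (4.2) along $(v,\dot y)$ therefore differs from $\partial_vF^*(x)$ by at most $n^{O(1)}/\Lambda$.

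Let $\Lambda$ be a large enough power of $n$. By (A.4), the direction has length at most $CW_r(1+R(x))^{2J}$ in the coordinates $z$. Then (A.5) gives $\|\nabla f_0(z)\|>c_1$ for a constant $c_1\in(0,1)$.

*Step 4: proof of (a).* Polynomial terms of degree at most $p$ do not affect the Lipschitz constant of $\nabla^pf_0$. The term $\|\omega y\|^{p+1}$ contributes at most $C_p$.

Near any point, at most $B$ outer contributions per depth are nonzero, as shown in the proof of Lemma 3.1. The derivatives of $\rho$ are bounded independently of the dimension. In the coordinates $z$, depth $\ell\le D_0$ therefore contributes at most $CW_{\ell+1}^{1-j}$ to the $j$th derivative, for $1\le j\le p+1$. For $j=p+1$, these bounds sum to a constant.

For $j\le p$, the outer terms contribute $O(\lambda)$. All polynomial coefficients are $n^{O(1)}$ by (3.1) and Lemma 4.3(c). This gives the bound $n^{C_2}$ at the origin.

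Finally, $f_0(0)=0$ and $|\Phi^{\rm out}\circ\rho|\le CW_1$. It remains to bound from below

$$\sum_{r\ \rm inner}\frac{W_r}2|x_r|^2+U(y)+\Lambda\|y-\Theta(x,y)\|^2 .$$

If this quantity is negative, then $\|(x^{\rm in},y)\|\le n^{O(1)}$ and $\|y-\Theta\|^2\le n^{O(1)}/\Lambda$, with exponents independent of $\Lambda$. For a large enough power $\Lambda$, it follows that $U(y)\ge U(Y(x))-1$. By Lemma 4.3(b),

$$U(Y(x))\ge\sum_{r\ \rm inner}W_r\big(\Gamma(|x_r|)-C_p(1+|x_r|^{d_0})\big)\ge-C,$$

because the inner weights have a bounded sum. Hence $\inf f_0\ge-C_1W_1$. ∎
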